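# A Short Proof of the Existence Theorem for Coordination Control under Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits coordination control of discrete event systems whose sensors and actuators are subject to cyber attacks (CA). Wang, Komenda and Lin characterized when local supervisors can make the global large language equal to a specification while keeping each local large language inside the projected specification. The conditions are conditional decomposability, CA-controllability and CA-observability. The setting is a nonempty closed specification, nonempty attack languages, and consistent local and global attack models. We give a short, self-contained proof of this theorem in the same setting, for any finite number of sites. It uses no state estimates or observer automata, and it treats shared and private events together. An example illustrates the argument.

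*Key words:* discrete event systems; coordination control; cyber attacks; large language; supervisor existence.

## 1 Introduction

The basic existence question of supervisory control asks which languages a supervisor can obtain from a discrete event system (DES). For one supervisor and reliable channels, the answer is given by controllability [8] and observability [6]. For plants made of concurrent components, the specification must also be recoverable from its local projections. This requirement appears as separability in [12] and as conditional decomposability in coordination control [2,3].

Unreliable channels make observations and commands nondeterministic. Nondeterministic outputs are studied in [9], delays and losses in [4], and corrupted observations in [10]. For joint sensor and actuator attacks, Zheng, Shu and Lin [13] bound the closed-loop behavior from above by the *large language*. They prove that a nonempty closed specification can be made the large language exactly when it is CA-controllable and CA-observable. The later papers [5,14] quote this result and build on it.

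Wang, Komenda and Lin [11, Theorem 3] extend the result to coordination control. Their proof has three ingredients:

- a local existence theorem, whose proof is referred to [13], where the supervisor is built from state estimates;
- a product formula for large languages, proved by a long induction with three cases;
- the distributivity of projections over synchronous products.

We know of no other proof of their theorem.

Here we prove the first two ingredients in a few lines each and dispense with the third. The assumptions are those of [11]: the specification is nonempty and closed, attack languages are nonempty, and the attack models are consistent. Two observations do the work. First, a large language is defined by a recursion, so a candidate for it can be checked by substitution. Second, substituting the local specification places the commands that can reach the plant in an interval,

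$$
\text{events that cannot be blocked}\ \subseteq\ \text{largest attacked command}\ \subseteq\ \text{safe events}.
$$

CA-controllability says that the outer two sets are nested. CA-observability says that the upper set enables enough. Necessity and sufficiency are then read from the same inclusions.

Only the arrangement of the proof is new. Comparing closed languages one event at a time is the textbook method [1], and enabling exactly the safe events is a classical rule. Its form under attacks is the CA-supervisor of [13], which also treats attackable actuators as uncontrollable and proves maximal permissiveness. Closest to our local argument is [14, Section III]. There, for a CA-controllable specification, the CA-supervisor is observed to enable every unblockable event, and CA-observability is tested by comparing its closed loop with the specification. Our final passage from local to global follows [11].

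Section 2 fixes the model. Section 3 proves the local existence theorem and the product formula. Section 4 proves the main theorem and identifies the supervisors. Section 5 gives an example, and Section 6 concludes.

## 2 Discrete Event Systems and Attack Models

### 2.1 Plants and languages

Consider $n$ sites with alphabets $\Sigma_1,\dots,\Sigma_n$ and union $\Sigma$. The projection $P_i:\Sigma^*\to\Sigma_i^*$ erases the events outside $\Sigma_i$. The synchronous product of languages $J_i\subseteq\Sigma_i^*$ is

$$
\|_i\,J_i=\{s\in\Sigma^*: P_i(s)\in J_i\text{ for all }i\}.
$$

Site $i$ has a plant $G_i$ generating $L_i=L(G_i)$. The overall plant $G=G_1\|\cdots\|G_n$ generates $L=\|_i\,L_i$. As in [11], any coordinator events and coordinator components are already included in $\Sigma_i$ and $G_i$. The case written out in [11] is $n=2$.

A language is *closed* if it contains every prefix of its strings. Projections and synchronous products of nonempty closed languages are again nonempty and closed. The following standard fact is the only induction we need.

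**Lemma 1.** *Let $A$ and $B$ be nonempty closed languages. If $s\sigma\in A\Leftrightarrow s\sigma\in B$ for every $s\in A\cap B$ and every event $\sigma$, then $A=B$.*

*Proof:* Otherwise, take a shortest string lying in exactly one of them. Both contain the empty string $\varepsilon$, so this string has the form $s\sigma$. Then $s$ lies in one of the languages by closedness, and in both by minimality. This contradicts the hypothesis. ∎

### 2.2 Sensor and actuator attacks

In the ALTER model of sensor attacks [11,13], the event on an attackable transition may be replaced by any string of a nonempty attack language. Make these replacements along a string $t\in L_i$, and erase the events that site $i$ cannot observe. The result is a set $\Phi_i^a(t)$ of possible observations. The only property of this construction that we use is

$$
\Phi_i^a(t)\neq\emptyset\qquad\text{for all }t\in L_i. \tag{1}
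$$

For a global string $s\in L$, the set of possible observations at site $i$ is also written $\Phi_i^a(s)$. The consistency assumption of [11] is in force throughout.

**Assumption 1.** *$\Phi_i^a(s)=\Phi_i^a(P_i(s))$ for all $s\in L$ and all $i$.*

Let $\Sigma_{uc}$ be the set of uncontrollable events, and let $\Sigma_c^a$ be the set of controllable events whose actuators can be attacked. Put

$$
U_i=(\Sigma_{uc}\cup\Sigma_c^a)\cap\Sigma_i .
$$

A *supervisor* $\mathcal S_i$ assigns to each observation $w\in\Phi_i^a(L_i)$ a command $\mathcal S_i(w)$ with $\Sigma_{uc}\cap\Sigma_i\subseteq\mathcal S_i(w)\subseteq\Sigma_i$. After an actuator attack, the plant receives some member of

$$
\mathcal S_i^a(w)=\{(\mathcal S_i(w)\setminus\gamma')\cup\gamma'':\ \gamma',\gamma''\subseteq\Sigma_c^a\cap\Sigma_i\}.
$$

This family has a largest member, namely

$$
C_i(w)=\mathcal S_i(w)\cup U_i .
$$

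We say that site $i$ *passes* $\sigma\in\Sigma_i$ after $t\in L_i$ if $\sigma\in C_i(w)$ for some $w\in\Phi_i^a(t)$. By (1), events in $U_i$ are always passed.

## 3 Large Languages in Coordination Control

### 3.1 Existence of a local supervisor

The local large language $M_i=L_a(\mathcal S_i^a/G_i)$ is built from $\varepsilon$ by the following rule. A string $t\in M_i$ extends to $t\sigma\in M_i$ if and only if

$$
t\sigma\in L_i\ \wedge\ \big(\sigma\in\Sigma_{uc}\ \vee\ (\exists w\in\Phi_i^a(t))(\exists\gamma\in\mathcal S_i^a(w))\ \sigma\in\gamma\big).
$$

Thus $M_i$ is a nonempty closed subset of $L_i$. We may always take $\gamma=C_i(w)$, and uncontrollable events are always passed. So for $t\in M_i$ and $\sigma\in\Sigma_i$ the rule reads

$$
t\sigma\in M_i\ \Leftrightarrow\ t\sigma\in L_i\text{ and site $i$ passes $\sigma$ after $t$.} \tag{2}
$$

We recall the two local conditions from [11,13], for a closed language $K_i\subseteq L_i$.

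**Definition 1.** $K_i$ is *CA-controllable* if $K_iU_i\cap L_i\subseteq K_i$.

**Definition 2.** $K_i$ is *CA-observable* if, for every $t\sigma\in K_i$ with $\sigma\in\Sigma_i$, there is $w\in\Phi_i^a(t)$ such that

$$
(\forall t'\in K_i)\ \big(w\in\Phi_i^a(t')\ \wedge\ t'\sigma\in L_i\ \Rightarrow\ t'\sigma\in K_i\big). \tag{3}
$$

For each observation $w$, let $\Gamma_i(w)$ be the set of events $\sigma\in\Sigma_i$ satisfying (3). These are the *safe* events at $w$. Say that a map $X$ from observations to event sets *covers* $K_i$ if, for every $t\sigma\in K_i$, there is $w\in\Phi_i^a(t)$ with $\sigma\in X(w)$.

**Theorem 1.** *Assume (1), and let $K_i\subseteq L_i$ be nonempty and closed. Some supervisor $\mathcal S_i$ gives $M_i=K_i$ if and only if $K_i$ is CA-controllable and CA-observable.*

*Proof:* We have three equivalences, the last for any given supervisor:

$$
\begin{aligned}
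K_i\text{ is CA-controllable}\ &\Leftrightarrow\ U_i\subseteq\Gamma_i(w)\text{ for all }w; &&\text{(a)}\\
K_i\text{ is CA-observable}\ &\Leftrightarrow\ \Gamma_i\text{ covers }K_i; &&\text{(b)}\\
M_i=K_i\ &\Leftrightarrow\ C_i(w)\subseteq\Gamma_i(w)\text{ for all }w,\text{ and }C_i\text{ covers }K_i. &&\text{(c)}
\end{aligned}
$$

Equivalence (a) is Definition 1, because every $t'\in K_i$ has an observation by (1). Equivalence (b) is Definition 2. For (c), Lemma 1 and (2) show that $M_i=K_i$ exactly when, for all $t\in K_i$ and $\sigma$ with $t\sigma\in L_i$,

$$
\text{site $i$ passes $\sigma$ after $t$}\ \Leftrightarrow\ t\sigma\in K_i .
$$

The implication from left to right says that $C_i(w)\subseteq\Gamma_i(w)$ for all $w$. The implication from right to left says that $C_i$ covers $K_i$.

(IF) Take $\mathcal S_i=\Gamma_i$. By (a), this is a supervisor and $C_i=\Gamma_i$. By (b) and (c), $M_i=K_i$.

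(ONLY IF) By (c), $U_i\subseteq C_i(w)\subseteq\Gamma_i(w)$ for all $w$, and $C_i$ covers $K_i$. Hence the larger map $\Gamma_i$ also covers $K_i$. Apply (a) and (b). ∎

### 3.2 From local to global large languages

The global large language $M=L_a((\mathcal S_1^a\wedge\cdots\wedge\mathcal S_n^a)/G)$ is also built from $\varepsilon$. A string $s\in M$ extends to $s\sigma\in M$ if and only if $s\sigma\in L$ and either $\sigma\in\Sigma_{uc}$ or there are $w_i\in\Phi_i^a(s)$ and $\gamma_i\in\mathcal S_i^a(w_i)$, $i=1,\dots,n$, with

$$
\sigma\in\bigcap_i\big(\gamma_i\cup(\Sigma\setminus\Sigma_i)\big).
$$

Thus $M$ is nonempty and closed. The pairs $(w_i,\gamma_i)$ are chosen independently. At a site with $\sigma\notin\Sigma_i$ any pair will do, and one exists by (1) and Assumption 1. Write $I(\sigma)=\{i:\sigma\in\Sigma_i\}$. Using Assumption 1 at the sites in $I(\sigma)$, the rule for $s\in M$ reads

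$$
s\sigma\in M\ \Leftrightarrow\ s\sigma\in L\text{ and each site $i\in I(\sigma)$ passes $\sigma$ after $P_i(s)$.} \tag{4}
$$

**Theorem 2.** *Under (1) and Assumption 1, $M=\|_i\,M_i$ for all local supervisors.*

*Proof:* Let $N=\|_i\,M_i$, $s\in M\cap N$ and $\sigma\in\Sigma$. For $i\notin I(\sigma)$ we have $P_i(s\sigma)=P_i(s)\in M_i\subseteq L_i$. So only the sites in $I(\sigma)$ affect whether $s\sigma$ lies in $N$ or in $L$. Therefore

$$
\begin{aligned}
s\sigma\in N
&\Leftrightarrow(\forall i\in I(\sigma))\ P_i(s)\sigma\in M_i\\
&\Leftrightarrow(\forall i\in I(\sigma))\ P_i(s)\sigma\in L_i\text{ and site $i$ passes $\sigma$ after $P_i(s)$}&&\text{(by (2))}\\
&\Leftrightarrow s\sigma\in M&&\text{(by (4)).}
\end{aligned}
$$

Lemma 1 gives $M=N$. ∎

## 4 Existence and Design of Coordinated Supervisors

A specification $K\subseteq L$ is *conditionally decomposable* if $K=\|_i\,P_i(K)$. We can now prove the main theorem of [11].

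**Theorem 3.** *Assume (1) and Assumption 1, and let $K\subseteq L(G)$ be nonempty and closed. There are local supervisors $\mathcal S_1,\dots,\mathcal S_n$ with*

$$
L_a((\mathcal S_1^a\wedge\cdots\wedge\mathcal S_n^a)/G)=K
\quad\text{and}\quad
L_a(\mathcal S_i^a/G_i)\subseteq P_i(K)\ \text{ for all }i \tag{5}
$$

*if and only if $K$ is conditionally decomposable and every $P_i(K)$ is CA-controllable and CA-observable at site $i$.*

*Proof:* Put $K_i=P_i(K)$, a nonempty closed subset of $L_i$.

(IF) Theorem 1 supplies supervisors with $M_i=K_i$. By Theorem 2, $M=\|_i\,K_i=K$.

(ONLY IF) By Theorem 2, $K=\|_i\,M_i$. The definition of the product gives $K_i\subseteq M_i$, and (5) gives the reverse inclusion. So $M_i=K_i$ for all $i$. Hence $K=\|_i\,K_i$, and Theorem 1 gives the two local conditions. ∎

The proof also provides the design. When the conditions of Theorem 3 hold, $\mathcal S_i=\Gamma_i$ is a solution. By (c), every solution satisfies $\mathcal S_i(w)\subseteq\Gamma_i(w)$, so this solution is the most permissive.

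Suppose in addition that $K_i$ is generated by restricting $G_i$ to a set of legal states. Then $\Gamma_i(w)$ consists of the events that take no state of the estimate at $w$ to an illegal state. Here the estimate is the set of states reached by the strings $t\in K_i$ with $w\in\Phi_i^a(t)$. So on $\Phi_i^a(K_i)$ the map $\Gamma_i$ is the CA-supervisor of [11], and commands at other observations do not affect (c). State estimates are thus a way to implement $\Gamma_i$, but the existence proof does not need them.

**Remark.** The two nonemptiness hypotheses are tacit in Theorem 3 of [11], and neither can be dropped.

- The empty specification meets all three conditions, yet every large language contains $\varepsilon$.
- Property (1) holds in [11] because attack languages are marked by trim automata. To see that it is needed, let $G_1=G_2$ generate the prefixes of $ab$, with both events uncontrollable, and give $a$ an empty attack language. Then $K=L$ satisfies (5) for any supervisors, but Definition 2 fails at $t=a$, $\sigma=b$.

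## 5 Illustrative Example

Let $\Sigma_1=\{a,b,c\}$ and $\Sigma_2=\{c,d\}$, with all events controllable and observable. With a bar denoting prefix closure, take

$$
L_1=\overline{\{ac,bc\}},\qquad L_2=\overline{\{c,dc\}},\qquad K=\overline{\{adc,dac,bd,db\}}.
$$

The attacker may report $a$ as either $a$ or $b$, and may override the actuator of $a$. Thus $U_1=\{a\}$ and $U_2=\emptyset$.

The projections are $K_1=\overline{\{ac,b\}}$ and $K_2=\overline{\{dc\}}$, and their product is $K$. The only way to leave $K_1$ is by $c$ after $b$. The only way to leave $K_2$ is by $c$ after $\varepsilon$. Hence

$$
\Gamma_1(b)=\{a,b\},\qquad\Gamma_2(\varepsilon)=\{d\},
$$

and $\Gamma_i(w)=\Sigma_i$ at every other observation.

Each $\Gamma_i(w)$ contains $U_i$, and each $\Gamma_i$ covers $K_i$. In particular, the event $c$ after $a$ is covered by the observation $a$. So the supervisors $\Gamma_1$ and $\Gamma_2$ satisfy (5).

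If the attacker always reports $a$ as $b$, that observation disappears and (b) fails. If instead the attacker can also override $c$, then $U_1\not\subseteq\Gamma_1(b)$ and (a) fails. In either variant, no supervisors satisfy (5).

## 6 Conclusion

We have reproved the existence theorem of [11] under its original assumptions, using only the definitions and one elementary lemma on closed languages. The local conditions come from the inclusions $U_i\subseteq C_i(w)\subseteq\Gamma_i(w)$, and the product formula comes from substitution into the global recursion. The argument does not address the cost of checking CA-observability, for which an algorithm is given in [14].
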